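# The Logistic Transform Likelihood Ratio Method for Rare Event Simulation with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *transform likelihood ratio* (TLR) method writes each input of a simulation as a function of an auxiliary random variable and twists that variable exponentially. The auxiliary distribution may be chosen freely. We ask which choice has the best worst case when the inputs are numerous and log-concave or, more generally, bi-log-concave. The answer is the *logistic* distribution. For a moderate deviation probability $\ell$ of an independent sum, the logistic TLR estimator has second moment at most $\ell^{\kappa_*-o(1)}$, where $\kappa_*=24/(24-\pi^2)\approx1.70$. No sampling density for the underlying uniform variables that uses only the means and variances of the inputs can guarantee a larger exponent. The usual exponential choice guarantees $1.26$. The same two constants govern the GI/G/1 queue in heavy traffic. There the limiting cross-entropy parameters give an exponent of at least $\pi^2/6$ with the logistic transform, but may give only the crude Monte Carlo exponent $1$ with the exponential one. At every load, the best logistic exponent exceeds $1$ by an absolute constant. The proofs rest on a new sharp inequality between cumulative entropy and standard deviation.

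**Keywords.** Importance Sampling, Rare Events, Likelihood Ratio, Cross-Entropy, Log-Concavity, Minimax, Heavy Traffic

## 1 Introduction

Small probabilities in queueing and risk models are commonly estimated by *importance sampling* (IS). For light-tailed random walks the standard tool is the *exponential change of measure* (ECM). Among i.i.d. changes of measure it is the only asymptotically optimal one for level crossing [17, 20]. The ECM is tailored to the input distribution, so that each new distribution needs its own normalizing constant and its own generator.

The TLR method of Kroese and Rubinstein [15] avoids this. An input is written as $X=H(Z)$, and the ECM is applied to the *auxiliary* variable $Z$. Changing the input distribution then changes only $H$, and one sample of $Z$ can serve many models. In [15] the auxiliary distribution is arbitrary, with the uniform and the exponential as the working choices. The exponential choice amounts to hazard rate twisting [13]. It is also reported in [15] that TLR does well on a light-tailed queue for which it cannot be asymptotically optimal. This suggests a question that seems not to have been raised: *how much does it cost to twist $Z$ instead of $X$, and which auxiliary distribution makes the cost smallest?*

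With a fixed number of inputs, hazard rate twisting is asymptotically optimal for wide classes of problems; see Huang and Shahabuddin [12] and Asmussen, Kroese and Rubinstein [2]. Deo and Murthy [6] give another transformation-based sampler with little dependence on the model, also in fixed dimension. These results do not cover many inputs, where a small mismatch is paid once per input. The resulting loss can be expressed by large deviation formulas [10, 17], but we know of no sharp bound for it over a nonparametric class of inputs.

We measure an unbiased estimator of $\ell$ with second moment $M$ by its *exponent*
$$\kappa=\frac{\ln M}{\ln \ell}. \tag{1}$$
Crude Monte Carlo has $\kappa=1$, and asymptotic optimality means $\kappa\to2$. A given relative error requires about $\ell^{\kappa-2}$ replications.

The goal of this paper is to solve the minimax problem for $\kappa$ over bi-log-concave inputs, in two regimes: moderate deviations of sums and heavy traffic of queues. In both, the best TLR exponent is $2/(2-r^2)$, where $r$ is the correlation between the input and the auxiliary variable. The main difficulty is to bound $r$. We prove that the logistic distribution always gives $r^2\ge\pi^2/12$, and that every other auxiliary distribution does worse on some input. For sums we prove more: the logistic TLR method is minimax among *all* distribution-free IS densities, including those with dependent components. Heavy-tailed inputs are outside our scope; see Remark 3.1.

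The problem resembles the efficiency theory of rank tests. The idea of a distribution-free lower bound on efficiency goes back to Hodges and Lehmann [11], and that of averaging two extreme score functions to Gastwirth [9]. Our bound on $r$ reverses the known upper bound for the cumulative paired entropy [14]. The closest earlier inequalities that we know are the comparison of the standard deviation with the Gini mean difference, see Mohammed [19], and the minimum entropy theorem of Melbourne, Nayar and Roberto [18]. In both, as here, the exponential distribution is extremal.

Section 2 describes the TLR method with a general auxiliary distribution. Section 3 contains the correlation inequality. Sections 4 and 5 treat sums and the GI/G/1 queue, and Section 6 lists the resulting constants. The Appendix proves the two-variable inequality used in Section 3.

## 2 The TLR Method with a General Auxiliary Distribution

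Throughout, $U\sim\mathsf U(0,1)$ and $\zeta=\pi^2/6$. An *auxiliary distribution* is a continuous distribution whose moment generating function is finite near $0$. We standardize it to mean $0$ and variance $1$, which only rescales the twisting parameter, and identify it with its quantile function $\varphi$.

An input with quantile function $Q$ is written as $X=Q(U)$. It is then a function of $Z=\varphi(U)$. Twisting $Z$ by $\theta$ is the same as drawing $U$ from
$$h_\theta(u)=e^{\theta\varphi(u)-\psi(\theta)},\qquad \psi(\theta)=\ln\mathbb E e^{\theta Z}.$$
The likelihood ratio $1/h_\theta(U)$ does not involve $Q$.

**Example 2.1** The exponential distribution and its reflection are
$$\varphi_+(u)=-\ln(1-u)-1,\qquad \varphi_-(u)=\ln u+1 .$$
They give the $\mathsf{Beta}(1,\cdot)$ and $\mathsf{Beta}(\cdot,1)$ changes of measure of [15]. Since $\mathbb E\varphi_+(U)\varphi_-(U)=\zeta-1$, the standardized logistic distribution is
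$$\varphi_*(u)=\frac{1}{\sqrt{2\zeta}}\ln\frac u{1-u}=\frac{\varphi_+(u)+\varphi_-(u)}{2r_*},\qquad r_*^2=\frac{\zeta}{2}=\frac{\pi^2}{12}. \tag{2}$$
With $\nu=\theta/\sqrt{2\zeta}$, its twisted densities are the $\mathsf{Beta}(1+\nu,1-\nu)$ densities
$$g_\nu(u)=\frac{\sin\pi\nu}{\pi\nu}\Big(\frac u{1-u}\Big)^{\nu},\qquad |\nu|<1 .$$

Let $\mathcal B$ be the class of distributions $F$ with a density $f$, positive and continuous on $\{0<F<1\}$, such that $f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing. These are the *bi-log-concave* distributions [7]. The class is closed under nonconstant affine maps and contains every log-concave density. Examples are the uniform, normal and Erlang distributions, and the Weibull distributions with shape at least $1$. In terms of $q=Q'$, the two conditions say that
$$a(u)=u\,q(u)\ \text{ is nondecreasing},\qquad b(u)=(1-u)\,q(u)\ \text{ is nonincreasing}. \tag{3}$$

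**Lemma 2.1** *Fix $\varphi$. Let $X=Q(U)$ be in $\mathcal B$, with mean $0$ and variance $1$, and let $r=\operatorname{Corr}(X,Z)$. Near the origin,*
$$\ln\mathbb E e^{sX+tZ}=\tfrac12(s^2+2rst+t^2)+O(|s|^3+|t|^3).$$
*The expansion may be differentiated, and the neighborhood and constants depend only on $\varphi$.*

**Proof.** By (3),
$$\frac{q(1/2)}2\le q(u)\le\frac{q(1/2)}{2\min(u,1-u)} .$$
The first inequality gives $q(1/2)/2\le\sqrt{12}$, because the variance is $1$. The second then gives $|X-Q(1/2)|\le\sqrt{12}\,E$, where $E=-\ln(2\min(U,1-U))\sim\mathsf{Exp}(1)$. Hence $|X|\le\sqrt{12}(1+E)$. The logarithm in the statement is therefore analytic and bounded on a fixed complex neighborhood of the origin, and Cauchy's estimates apply. ∎

## 3 The Correlation Inequality

Let $X$ have standard deviation $\sigma$ and Gini mean difference $G=\mathbb E|X-X'|$, where $X'$ is an independent copy. Integration by parts gives $G=\int 2u(1-u)q(u)\,du$ and
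$$\begin{aligned}
\mathcal E_+&=\operatorname{Cov}(X,\varphi_+(U))=-\int_0^1(1-u)\ln(1-u)\,q(u)\,du,\\
\mathcal E_-&=\operatorname{Cov}(X,\varphi_-(U))=-\int_0^1u\ln u\;q(u)\,du .
\end{aligned}$$
Thus $\mathcal E_++\mathcal E_-=-\int\{F\ln F+(1-F)\ln(1-F)\}\,dx$, the cumulative paired entropy. It is always at most $\sqrt{2\zeta}\,\sigma\approx1.81\,\sigma$ [14].

**Theorem 3.1** *For every distribution in $\mathcal B$,*
$$\mathcal E_++\mathcal E_-\ \ge\ \frac{\pi^2}{12}\Big(G+\frac{\sigma^2}{G}\Big)\ \ge\ \frac{\pi^2}{6}\,\sigma .$$
*The two outer terms are equal if and only if $X$ or $-X$ is a shifted exponential variable.*

**Proof.** By (3) there are positive measures $\alpha,\beta$ on $(0,1]$ with
$$b(u)=\beta((u,1]),\qquad a(1-u)=\alpha((u,1]).$$
We express each quantity through these measures. Put
$$J(v)=\int_0^v\frac{-u\ln u}{1-u}\,du,\qquad P(v,p)=\int_0^v\!\!\int_0^p\min\Big\{1,\frac{st}{(1-s)(1-t)}\Big\}\,dt\,ds .$$
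Fubini's theorem gives
$$G=\int v^2\,\beta(dv)=\int p^2\,\alpha(dp),\qquad \mathcal E_-=\int J\,d\beta,\qquad \mathcal E_+=\int J\,d\alpha .$$
In Hoeffding's formula $\sigma^2=\iint(\min(s,t)-st)q(s)q(t)\,ds\,dt$, replace $t$ by $1-t$. This yields
$$\sigma^2=\iint\min\Big\{1,\frac{st}{(1-s)(1-t)}\Big\}\,b(s)\,a(1-t)\,ds\,dt .$$
By the symmetry of Hoeffding's kernel, the region $s+t>1$ contributes exactly half of this integral. We thus have two representations:
$$\sigma^2=\iint P(v,p)\,\beta(dv)\alpha(dp)=\iint(v+p-1)_+^2\,\beta(dv)\alpha(dp). \tag{4}$$
Combining these formulas,
$$G(\mathcal E_++\mathcal E_-)-\frac\zeta2(G^2+\sigma^2)=\iint N(v,p)\,\beta(dv)\alpha(dp),$$
where
$$N(v,p)=p^2J(v)+v^2J(p)-P(v,p)-\frac\zeta2v^2p^2+\Big(1-\frac\zeta2\Big)(v+p-1)_+^2. \tag{5}$$
We show in the Appendix that $N>0$ on $(0,1)^2$, and that $N=0$ when $v=1$ or $p=1$. This proves the first inequality. The second is the arithmetic–geometric mean inequality.

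Equality in the first holds exactly when $\beta$ or $\alpha$ is concentrated at $1$, that is, when $b$ or $a$ is constant. These are the shifted exponential distributions and their reflections, and for them $G=\sigma$. ∎

Define the *guaranteed correlation* of an auxiliary distribution by
$$r(\varphi)=\inf_{Q\in\mathcal B}\operatorname{Corr}(Q(U),\varphi(U)).$$

**Corollary 3.2** *We have $r(\varphi)\le r_*$, with equality if and only if $\varphi$ is logistic. Moreover $r(\varphi_\pm)=\zeta-1$, and the uniform distribution has $r(\varphi)=\sqrt3/2$.*

**Proof.** Theorem 3.1 and (2) give $r(\varphi_*)\ge\zeta/(2r_*)=r_*$. For any $\varphi$, the correlations with the two inputs $Q=\varphi_\pm$ have average $r_*\,\mathbb E\varphi(U)\varphi_*(U)$. This is at most $r_*$, and strictly less unless $\varphi=\varphi_*$.

Next, $\mathcal E_\mp\le\sigma$ by Cauchy–Schwarz, so Theorem 3.1 gives $\mathcal E_\pm\ge(\zeta-1)\sigma$. Equality holds for $Q=\varphi_\mp$.

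Finally, $\operatorname{Cov}(X,U)=G/4$. Since $(v+p-1)_+\le vp$, formula (4) recovers the known bound $\sigma\le G$ [19], with equality for the exponential distribution. ∎

**Remark 3.1** The extremal inputs in this proof are log-concave. After a shift, they can be approximated in $L^2$ by log-concave inputs on $[0,\infty)$. The corollary therefore also holds for that smaller class.

Some restriction on the inputs is needed. As the index of a Pareto distribution decreases to $2$, its standardized quantile function tends weakly to $0$ in $L^2$. Its correlation with any fixed $\varphi$ then tends to $0$.

## 4 Sums of Independent Random Variables

After centering and scaling, we wish to estimate
$$\ell=\mathbb P(S\ge\gamma),\qquad S=\sum_{i=1}^n\sigma_iQ_i(U_i),\qquad\sum_{i=1}^n\sigma_i^2=1 .$$
The $U_i$ are independent uniforms, and the $Q_i\in\mathcal B$ have mean $0$ and variance $1$. All quantities may depend on $n$. We consider the *moderate deviation* regime
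$$\gamma\to\infty,\qquad\gamma\max_i\sigma_i\to0. \tag{6}$$
For equal variances the second condition is $\gamma=o(\sqrt n)$.

If $\boldsymbol U$ is drawn from a density $h$ on $(0,1)^n$, the IS estimator has second moment
$$M=\mathbb E\big[I_{\{S\ge\gamma\}}/h(\boldsymbol U)\big],$$
where $\mathbb E$ refers to the uniform distribution. We call $h$ *distribution-free* if it depends on $n$, $\gamma$ and the $\sigma_i$, but not on the $Q_i$.

We use the Gärtner–Ellis theorem [5, Theorem 2.3.6] in the following form. Suppose $\gamma^{-2}\ln\mathbb E e^{\gamma^2\lambda\cdot Y_n}$ converges for all $\lambda\in\mathbb R^k$ to a finite differentiable function. Then $Y_n$ satisfies the large deviation principle at speed $\gamma^2$, with the Legendre transform of the limit as its rate function.

**Proposition 4.1** *Assume (6). Fix $\varphi$ and $y\ge0$, and twist the $i$th auxiliary variable by $\theta_i=y\gamma\sigma_i$. Put $\bar r=\sum_i\sigma_i^2\operatorname{Corr}(Q_i(U),\varphi(U))$. Then, uniformly in the $Q_i$ and locally uniformly in $y$,*
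$$\ln\ell\sim-\gamma^2/2,\qquad \kappa=(1+y\bar r)^2-2y^2+o(1).$$

**Proof.** It suffices to consider sequences along which $\bar r$ and $y$ converge. Since $1/h_\theta=e^{\psi(\theta)+\psi(-\theta)}h_{-\theta}$, we have
$$M=e^{y^2\gamma^2+o(\gamma^2)}\;\mathbb P_{-\boldsymbol\theta}(S\ge\gamma).$$
By Lemma 2.1 and (6), $\gamma^{-2}\ln\mathbb E_{-\boldsymbol\theta}\,e^{\lambda\gamma S}\to\lambda^2/2-\lambda y\bar r$. Hence, for any $y>-1$,
$$\ln\mathbb P_{-\boldsymbol\theta}(S\ge\gamma)=-\tfrac12(1+y\bar r)^2\gamma^2+o(\gamma^2). \tag{7}$$
The case $y=0$ gives $\ln\ell$, and the formula for $\kappa$ follows. ∎

**Example 4.1 (I.i.d. inputs)** Let the inputs have a common distribution with correlation $r$. The function $\ln M$ is convex and symmetric in $\boldsymbol\theta$, so we may restrict its minimization to equal components. The limit in Proposition 4.1 is strictly concave, with its maximum at $y=r/(2-r^2)>0$. By convexity, the best exponent over *all* parameter vectors therefore tends to
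$$\frac2{2-r^2}. \tag{8}$$

The *cross-entropy* (CE) parameter solves $\psi'(\theta)=\mathbb E[Z_1\mid S\ge\gamma]$. Put $T=\sum\sigma_iZ_i$. For $|\lambda|<1$, formula (7) with $y=-\lambda$ gives
$$\gamma^{-2}\ln\mathbb E[e^{\lambda\gamma T}\mid S\ge\gamma]\to\lambda r+\lambda^2(1-r^2)/2 .$$
These functions are convex, so their derivatives at $0$ converge, and $\mathbb E[T\mid S\ge\gamma]\sim r\gamma$. Thus CE selects $y\to r$ and has exponent $1+r^4$. For $r<1$ this is smaller than (8), in contrast to the close agreement of CE and variance minimization in the examples of [3].

**Theorem 4.2** *Assume (6), and let $\kappa_*=2/(2-r_*^2)=24/(24-\pi^2)$.*

*(a) The logistic TLR method with $\theta_i=\gamma\sigma_ir_*/(2-r_*^2)$ has $\kappa\ge\kappa_*-o(1)$, uniformly over all $Q_i\in\mathcal B$.*

*(b) For every sequence of distribution-free densities $h$ there are inputs $Q_i\in\{\varphi_+,\varphi_-\}$ for which $\kappa\le\kappa_*+o(1)$.*

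*(c) For equal variances, the best exponent that the TLR method with auxiliary distribution $\varphi$ guarantees over $\mathcal B$ tends to $2/(2-r(\varphi)^2)$. This is less than $\kappa_*$ unless $\varphi$ is logistic.*

**Proof.** Since $\bar r\ge r(\varphi)$, Proposition 4.1 with $y=r(\varphi)/(2-r(\varphi)^2)$ guarantees the exponent $2/(2-r(\varphi)^2)-o(1)$. Together with Corollary 3.2 and (8), this proves (a) and (c).

For (b) we choose the inputs at random. Let $\varepsilon_i$ be fair signs, independent of each other and of $\boldsymbol U$. Put $\chi=(\varphi_+-\varphi_-)/2$, so that $w=\mathbb E\chi(U)^2=1-r_*^2$. Take $Q_i=r_*\varphi_*+\varepsilon_i\chi$, which is $\varphi_+$ or $\varphi_-$. Then $S=r_*T+V$, where
$$T=\sum\sigma_i\varphi_*(U_i),\qquad V=\sum\sigma_i\varepsilon_i\chi(U_i).$$
Define
$$t=\frac{r_*}{2-r_*^2},\qquad v=\frac{2w}{2-r_*^2},\qquad C=\sum\ln\cosh\Big(\frac vw\,\gamma\sigma_i\chi(U_i)\Big).$$
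Note that $r_*t+v=1$ and $t^2+v^2/(2w)=\kappa_*/2$. Expanding each factor to second order in $\gamma\sigma_i$, we find
$$\gamma^{-2}\ln\mathbb E\,e^{\lambda_1\gamma T+\lambda_2\gamma V+\lambda_3C}\to\frac{\lambda_1^2}2+\frac{w\lambda_2^2}2+\lambda_3\frac{v^2}{2w}.$$
For $\delta>0$, the event
$$D=\Big\{T>t\gamma,\ V>v\gamma,\ C<\gamma^2\Big(\frac{v^2}{2w}+\delta\Big)\Big\}$$
is contained in $\{S\ge\gamma\}$. By the large deviation lower bound,
$$\ln\mathbb P(D)\ge-\gamma^2\Big(\frac{t^2}2+\frac{v^2}{2w}+o(1)\Big).$$

Let $\Pi=\mathbb P(D\mid\boldsymbol U)$. Since $\mathbb E[e^{v\gamma V/w}\mid\boldsymbol U]=e^C$, Markov's inequality gives
$$\Pi\le\Pi_0:=\exp\Big\{-\gamma^2\Big(\frac{v^2}{2w}-\delta\Big)\Big\}.$$
The density $h$ does not depend on the signs, and $\mathbb Eh(\boldsymbol U)=1$. By Cauchy–Schwarz, the average of $M$ over the signs is at least
$$\mathbb E\frac{\Pi}{h(\boldsymbol U)}\ \ge\ \big(\mathbb E\sqrt\Pi\big)^2\ \ge\ \frac{\mathbb P(D)^2}{\Pi_0}\ \ge\ e^{-\gamma^2(\kappa_*/2+\delta+o(1))}.$$
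Some choice of signs has $M$ at least this large. Now use $\ln\ell\sim-\gamma^2/2$ and let $\delta\to0$. ∎

## 5 Stationary Waiting Time of the GI/G/1 Queue

Let the service time $B$ and the inter-arrival time $A$ be independent, with distributions in $\mathcal B$. Assume $d=\mathbb EA-\mathbb EB>0$ and $\mathbb P(B>A)>0$. Choose the time unit so that $\operatorname{Var}A+\operatorname{Var}B=1$. Then
$$X=B-A=\sigma_1Q_1(U_1)-\sigma_2Q_2(U_2)-d,\qquad\sigma_1^2+\sigma_2^2=1,$$
with $Q_1,Q_2$ standardized. Let $S_k$ be the random walk with increments distributed as $X$, and let $\tau=\inf\{k:S_k\ge\gamma\}$. The stationary waiting time has tail $\ell=\mathbb P(\tau<\infty)$.

A nondecreasing hazard rate makes the domain of $\mathbb Ee^{sB}$ open. Hence $\mathbb Ee^{\omega X}=1$ has a root $\omega>0$ inside the domain. The Cramér–Lundberg approximation [1] gives $\ell=e^{-\omega\gamma+O(1)}$ as $\gamma\to\infty$.

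We use the random walk method of [15], without a lower barrier. At each step, $\boldsymbol Z=(\varphi(U_1),\varphi(U_2))$ is twisted by $\boldsymbol\theta=(\theta_1,\theta_2)$. With $W_k$ the likelihood ratio of the first $k$ steps, the second moment is $M=\mathbb E[W_\tau;\tau<\infty]$. Let $\kappa(\boldsymbol\theta)$ be the upper limit of (1) as $\gamma\to\infty$, and put
$$K(s,\boldsymbol\theta)=\ln\mathbb Ee^{sX-\boldsymbol\theta\cdot\boldsymbol Z}+\psi(\theta_1)+\psi(\theta_2).$$
If $s\ge0$ and $K(s,\boldsymbol\theta)\le0$, then $e^{sS_k}W_k$ is a supermartingale under the original measure. Therefore
$$M\le e^{-s\gamma}. \tag{9}$$

### Heavy traffic

Let $r_j=\operatorname{Corr}(Q_j(U),\varphi(U))$, and put
$$\boldsymbol c=\operatorname{Cov}(X,\boldsymbol Z)=(\sigma_1r_1,-\sigma_2r_2),\qquad r^2=|\boldsymbol c|^2 .$$
By Remark 3.1, the infimum of $r^2$ over all our queues is $r(\varphi)^2$.

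The CE parameter at level $\gamma$ solves, as in [15],
$$\psi'(\theta_j)=\frac{\mathbb E[\sum_{k\le\tau}Z_{jk};\,\tau<\infty]}{\mathbb E[\tau;\,\tau<\infty]}
=\frac{\mathbb E_\omega[e^{-\omega R}\sum_{k\le\tau}Z_{jk}]}{\mathbb E_\omega[e^{-\omega R}\,\tau]} .$$
Here $R=S_\tau-\gamma$, and $\mathbb E_\omega$ refers to steps twisted by $e^{\omega X}$. The last denominator is of order $\gamma$, because $\tau/\gamma$ converges and $R$ is tight. By Wald's second identity, the numerator differs from $\mathbb E_\omega Z_j$ times the denominator by $O(\sqrt\gamma)$. So as $\gamma\to\infty$ the CE equations become $\psi'(\theta_j)=\mathbb E_\omega Z_j$. We denote their solution by $\boldsymbol\theta^{\rm CE}$.

**Theorem 5.1** *Fix $\varphi$ and let $d\to0$. The following hold uniformly over service and inter-arrival distributions in $\mathcal B$.*

*(a) $\sup_{\boldsymbol\theta}\kappa(\boldsymbol\theta)=2/(2-r^2)+o(1)$.*

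*(b) For logistic $\varphi$, the parameter $\boldsymbol\theta=\kappa_*r_*d\,(\sigma_1,-\sigma_2)$ gives $\kappa(\boldsymbol\theta)\ge\kappa_*-o(1)$. This parameter depends only on means and variances.*

*(c) Under $\boldsymbol\theta^{\rm CE}$ the walk has drift $(2r^2-1+o(1))\,d$. If $r^2$ stays bounded away from $1/2$, then $\kappa(\boldsymbol\theta^{\rm CE})=\max(1,2r^2)+o(1)$.*

**Proof.** Lemma 2.1 gives $\omega=2d+O(d^2)$. For bounded $k$ and $\boldsymbol y$ it also gives
$$\frac{K(2dk,2d\boldsymbol y)}{4d^2}=\frac{k^2-k}2-k\,\boldsymbol y\cdot\boldsymbol c+|\boldsymbol y|^2+O(d), \tag{10}$$
and this expansion may be differentiated in $k$.

Put $k_r=2/(2-r^2)$. For $\boldsymbol y=k_r\boldsymbol c/2$, the quadratic in (10) has roots $k_r$ and $k_rr^2/2\le k_r/2$. It is negative just below $k_r$, so (9) gives the lower bound in (a).

For the parameter in (b), Corollary 3.2 gives $\boldsymbol y\cdot\boldsymbol c\ge\kappa_*r_*^2/2$, while $|\boldsymbol y|^2=\kappa_*^2r_*^2/4$. For $k\ge0$ the quadratic is thus at most the one just considered, with $r=r_*$. This proves (b).

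For the upper bound in (a), put $s=2dk_r$. Let $\mu$ be the law of $(U_1,U_2)$ with density proportional to $e^{sX-s\boldsymbol c\cdot\boldsymbol Z/2}$. By Lemma 2.1,
$$\mathbb E_\mu X=d+O(d^2),\qquad\mathbb E_\mu\boldsymbol Z=\frac s2\boldsymbol c+O(d^2),$$
and the relative entropy of $\mu$ is
$$I_1=\mathbb E_\mu\ln\frac{d\mu}{d\mathbb P}=\frac{s^2}2\Big(1-\frac{3r^2}4\Big)+O(d^3).$$
Also,
$$I_2=\sup_{\boldsymbol\theta}\{\boldsymbol\theta\cdot\mathbb E_\mu\boldsymbol Z-\psi(\theta_1)-\psi(\theta_2)\}=\frac{s^2r^2}8+O(d^3).$$
Thus $I_1+I_2=sd+O(d^3)$. Write $M$ as an expectation under i.i.d. steps with law $\mu$. Jensen's inequality and Wald's identity give, for *every* $\boldsymbol\theta$,
$$\ln M\ge-(I_1+I_2)\,\mathbb E_\mu\tau .$$
Since $\mathbb E_\mu\tau\sim\gamma/\mathbb E_\mu X$ as $\gamma\to\infty$, we obtain $\kappa(\boldsymbol\theta)\le k_r+O(d)$.

For (c), Lemma 2.1 gives $\boldsymbol\theta^{\rm CE}=2d\boldsymbol c+O(d^2)$. The twisted drift is therefore $-d+2dr^2+O(d^2)$. With $\boldsymbol y=\boldsymbol c$, the quadratic in (10) is $(k-1)(k-2r^2)/2$, and its larger root is simple. Hence $K(\cdot,\boldsymbol\theta^{\rm CE})$ has a root
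$$s=2d\,(\max(1,2r^2)+o(1))$$
at which its derivative is positive. At this root, $e^{sX}/(h_{\theta_1}(U_1)h_{\theta_2}(U_2))$ is a probability density under which the walk drifts upward. The second moment $M$ is the expectation of $e^{-sS_\tau}$ under this law. The overshoot is tight, so $M=e^{-s\gamma+O(1)}$. ∎

**Remark 5.1** The CE method is known for its *instability property*: it turns a stable queue into an unstable one [4, 15]. Part (c) shows that for the TLR method in heavy traffic this happens when $r^2>1/2$ and fails when $r^2<1/2$.

With the exponential transform, $r^2$ can be arbitrarily close to $(\zeta-1)^2\approx0.416$. The twisted queue then remains stable, and the limiting exponent is that of crude Monte Carlo. With the logistic transform, $2r^2\ge\pi^2/6$ always.

### Arbitrary load

The logistic transform keeps a uniform, though not explicit, advantage outside heavy traffic.

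**Proposition 5.2** *There is an absolute constant $\kappa_1>1$ with the following property. For every $X=Q(U)$ in $\mathcal B$ and every real $t$ with $\mathbb Ee^{tX}<\infty$, there is a $\nu\in(-1,1)$ such that*
$$\mathbb E\big[e^{\kappa_1tX}/g_\nu(U)\big]\le\big(\mathbb Ee^{tX}\big)^{\kappa_1}. \tag{11}$$
*Consequently, for every queue of this section, some logistic parameter gives $M\le e^{-\kappa_1\omega\gamma}$ for all $\gamma>0$.*

**Proof.** Since $g_\nu(1-u)=g_{-\nu}(u)$, we may assume $t\ge0$. We may also assume that $X$ is standardized. Put
$$p=\frac{e^{tQ}}{\mathbb Ee^{tX}},\qquad\Phi(\eta,\nu)=\ln\int_0^1\frac{p^{1+\eta}}{g_\nu}\,du .$$
We need $\Phi(\kappa_1-1,\nu)\le0$. The function $\Phi$ is convex and $\Phi(0,0)=0$. Hence, if $\Phi(\eta,\nu)\le0$ has a solution $\nu$ for some $\eta>0$, it has one for every smaller positive $\eta$.

*Small $t$.* Take $\eta=1/2$ and the $\nu$ that corresponds to $\theta=3r_*t/4$. Lemma 2.1 and Corollary 3.2 give
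$$\Phi\le\Big(\frac38-\frac9{16}r_*^2\Big)t^2+O(t^3).$$
The coefficient is negative, so $\Phi\le0$ for $t\le t_0$, with $t_0$ absolute. By the same two results we can decrease $t_0$ so that
$$\int p\,\varphi_-\,du\ge(\zeta-1)t_0/2 \tag{12}$$
at $t=t_0$. The left side increases with $t$, since its derivative is a covariance of increasing functions. So (12) holds for all admissible $t\ge t_0$.

*Large $t$.* Since $p$ is increasing, $p(u)(1-u)\le\bar P(u):=\int_u^1p$. Therefore
$$\Phi(\eta,\eta)\le\ln\frac{\pi\eta}{\sin\pi\eta}+\ln\mathbb E_pe^{\eta Y},\qquad Y=\ln\bar P(U)-\ln U .$$
Under $p$, the variable $\bar P(U)$ is uniform and $U$ is stochastically larger than uniform. Cauchy–Schwarz then gives $\mathbb E_pe^{|Y|/4}\le2$. Also $\mathbb E_pY=-\int p\,\varphi_-\,du$. By (12),
$$\Phi(\eta,\eta)\le-\eta(\zeta-1)t_0/2+O(\eta^2),$$
with an absolute constant. This is negative for a small absolute $\eta>0$, which proves (11).

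Apply (11) to $B$ with $t=\omega$ and to $A$ with $t=-\omega$, and multiply. This gives $K(\kappa_1\omega,\boldsymbol\theta)\le0$, and (9) completes the proof. ∎

**Remark 5.2** No analogue of (11) holds for the exponential, uniform or normal auxiliary distribution. Take $X=\ln U$ and $-1<t<-1/\kappa_1$. In all three cases $h_\theta(u)=u^{o(1)}$ as $u\to0$, so the left side of (11) is infinite for every $\theta$.

## 6 Numerical Values

Table 1 evaluates the limiting exponents of Example 4.1 and Theorem 5.1 at the guaranteed correlation $r=r(\varphi)$. No simulation is involved.

| Auxiliary distribution | $r^2$ | Best parameter, $2/(2-r^2)$ | CE, i.i.d. sums, $1+r^4$ | CE, queue, $\max(1,2r^2)$ |
|---|---|---|---|---|
| exponential | 0.416 | 1.263 | 1.173 | 1 |
| uniform | 0.750 | 1.600 | 1.563 | 1.500 |
| logistic | 0.822 | 1.698 | 1.676 | 1.645 |

Table 1: Limiting exponents for the least favorable inputs in $\mathcal B$.

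With the best parameters, the worst-case sample size thus falls from about $\ell^{-0.74}$ for the exponential transform to about $\ell^{-0.30}$ for the logistic one. For a particular input another transform may of course be better.

The formulas also suggest why the light-tailed experiment in [15, Table 11] went well. It uses the exponential transform and Weibull inputs of shape $2$, for which $r^2=\pi/(16-4\pi)\approx0.915$. The heavy traffic CE exponent is then $1.83$, corresponding to a relative error that grows like $\ell^{-0.085}$. Over the range of that table this is a factor of about $6$, and the reported factor is about $9$. The load there is $0.75$, so this is only a rough comparison.

## A The Kernel Is Positive

We prove that the function $N$ in (5) is positive on $(0,1)^2$ and vanishes when $v=1$ or $p=1$. Write $\bar v=1-v$, $\bar p=1-p$ and $c=\zeta-1=J(1)$. The only numerical fact needed is $5-3\zeta>0$, that is, $\pi^2<10$.

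From the series $-(1-z)\ln(1-z)/z=1-\sum_{k\ge1}z^k/(k(k+1))$ we obtain
$$J(v)=c-\bar v\,m(v),\qquad m(v)=1-\sum_{k\ge1}\frac{\bar v^{\,k}}{k(k+1)^2}.$$
The function $m$ is concave, with $m(0)=c$ and $m(1)=1$. It exceeds its chord by $\sum_k(\bar v-\bar v^{\,k})/(k(k+1)^2)$. Keeping only the term $k=2$ gives
$$m(v)\ge c+(1-c)v+\frac{v\bar v}{18}. \tag{13}$$

**The region $v+p\ge1$.** Direct integration gives $P(1,p)=J(p)$, and likewise $P(v,1)=J(v)$. On the rectangle $[v,1]\times[p,1]$ the integrand of $P$ equals $1$. Hence
$$P(v,p)=J(v)+J(p)-c+\bar v\bar p .$$
Substitute this into (5), and use the identities
$$v^2+p^2-1=v^2p^2-\bar v\bar p(1+v)(1+p),$$
$$v^2p^2-(v+p-1)^2=\bar v\bar p\,\{(1+v)(1+p)-2\}.$$
The result is $N=\bar v\bar p\,L(v,p)$, where
$$L(v,p)=(1+p)m(v)+(1+v)m(p)-\frac\zeta2(1+v)(1+p)-c .$$
In particular $N=0$ when $v=1$ or $p=1$.

For fixed $p\in(0,1)$ the function $L$ is concave in $v$. It is therefore enough to check the endpoints $v=1$ and $v=1-p$.

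At the first endpoint, $L(1,p)=2m(p)-c(2+p)$. This is concave in $p$, and equals $0$ at $p=0$ and $5-3\zeta$ at $p=1$. It is thus positive for $p>0$.

At the second, (13) gives
$$\begin{aligned}
L(v,\bar v)&\ge3c+(1-c)(1+2v\bar v)+\frac{v\bar v}6-\frac\zeta2(2+v\bar v)-c\\
&=\frac56(5-3\zeta)\,v\bar v>0 .
\end{aligned}$$

**The region $v+p\le1$.** Here $P(v,p)=\lambda(v)\lambda(p)$, with $\lambda(v)=\int_0^vs/(1-s)\,ds$. Therefore
$$\frac{N(v,p)}{v^2p^2}=\frac{J(v)}{v^2}+\frac{J(p)}{p^2}-\frac{\lambda(v)}{v^2}\,\frac{\lambda(p)}{p^2}-\frac\zeta2 .$$
Now
$$\frac{J(v)}{v^2}=\int_0^1x\,\frac{-\ln(xv)}{1-xv}\,dx,\qquad\frac{\lambda(v)}{v^2}=\int_0^1\frac{x}{1-xv}\,dx .$$
The first of these decreases in $v$ and the second increases. So $N/(v^2p^2)$ decreases in $v$ on $(0,1-p]$. We have already shown that it is positive at $v=1-p$, so it is positive throughout. ∎
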